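# Sampling General Wishart Eigenvalues in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a Wishart matrix with $k$ spikes can be sampled from a matrix with $k+1$ diagonals. When the numbers of spikes, variables and observations are all of order $n$, this and the other known schemes need at least order $n^2$ operations. We show that two diagonals and $n^{3/2}$ operations suffice for every covariance, up to factors polylogarithmic in $n$, the condition number and the inverse of the total variation error. More generally, the factor $k$ in the cost can be replaced by $\min(k,\sqrt n)$. When variables outnumber observations by a fixed factor, spikes a fixed margin below the Baik–Ben Arous–Péché threshold need not be counted at all. This gives nearly linear time for any number of such spikes.

## Introduction

Let $G$ be an $m\times n$ matrix with independent $N(0,\Sigma)$ columns, and let $W=GG^T$. The law of the eigenvalues of this Wishart matrix depends only on the eigenvalues $\sigma_1^2,\dots,\sigma_m^2$ of $\Sigma$. We say that there are $k$ spikes if all but $k$ of these equal 1, so $k=m$ allows any covariance. Write $\ell=\min(m,n)$.

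For $k=0$ the spectrum can be drawn from a bidiagonal model (Dumitriu and Edelman 2002), and the same is true for $k=1$ (see Forrester 2024). The main theorem of (Brooks 2024) treats every $k$, using $k+1$ diagonals and about $k\ell$ random variables. Such band models also appear in (Bloemendal and Virág 2016). The recursive sampler of (Dubbs, Edelman, Koev, and Venkataramana 2013) instead adds one variable at a time. Its stated cost is cubic, but with a fast secular equation solver and a bidiagonal start it takes about $k\ell$ operations, up to logarithms. This is the best bound we know of, and it is quadratic for a general covariance.

Here we reduce the cost to about $m+\ell\min(k+1,\sqrt n)$, and reduce it further in the pseudo-Wishart case $m>n$. In exchange we allow an error $\varepsilon$ in total variation for the joint law of all the eigenvalues. The cost depends on $\varepsilon$ only through $\log(1/\varepsilon)$.

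We run the bidiagonalization of (Golub and Kahan 1965) while storing only the conditional law of the unreduced block. That step is ordinary Gaussian regression, in the spirit of the deferred sampling of (Lu 2021), and by itself it does not improve on $k\ell$. The gain comes from repeatedly replacing the conditional law by one with a much shorter description.

Several ingredients of this replacement have precedents. Matching moments to cancel Hermite coefficients is standard for Gaussian mixtures (Wu and Yang 2020). The cycle polynomials we use are of the kind that describe likelihood ratios for subcritical spikes (Banerjee and Ma 2018; see also Onatski, Moreira, and Hallin 2014). We shorten descriptions by Carathéodory's reduction, by deforming a polynomial until two zeros meet as in (Riener 2012), and by binary merging as in (Bentley and Saxe 1980).

## Preliminaries

We work over the reals and assume $\sigma_1\ge\dots\ge\sigma_m>0$, since rows of variance zero can be deleted. For $\varepsilon\in(0,1)$ put
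$$\kappa=\sigma_1^2/\sigma_m^2,\qquad L=\log(4mn\kappa/\varepsilon).$$
An *operation* is an arithmetic operation, square root or comparison of real numbers, or one draw of a normal or $\chi$ variable. Rounding is done by bisection. All constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean or operator norm.

We use three published facts.

**(F1)** A sum $\sum_{i=1}^Nc_i/(a_i-t)$ or $\sum_{i=1}^Nc_i/(a_i-t)^2$ can be evaluated at $N$ points in $N\log^{O(1)}(4N)$ operations. One adds the fractions along a binary tree and uses fast multipoint evaluation (von zur Gathen and Gerhard 2013, Chapter 10).

**(F2)** All eigenvalues of an $N\times N$ symmetric tridiagonal matrix $T$ can be found to within $2^{-B}\|T\|$ in $N(B+\log 4N)^{O(1)}$ operations (Bini and Pan 1998).

**(F3)** Every orthogonally invariant multilinear form is a linear combination of products of inner products (Weyl 1939). Consequently, a polynomial in a symmetric matrix $A$ and a vector $v$ that is invariant under $(A,v)\mapsto(OAO^T,Ov)$ is a polynomial in the quantities $\operatorname{tr}A^j$ and $v^TA^jv$ of no larger degree.

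A *state* is a pair $(S,b)$ consisting of a positive definite matrix and a vector, in dimension at most $m$. With $\nu\le n$ columns, it describes the random matrix
$$X(S,b)=be_1^T+Y,$$
where $Y$ has $\nu$ independent $N(0,S)$ columns. Let $Q_\nu(S,b)$ be the law of $X^TX$.

For orthogonal $O$ we have $Q_\nu(OSO^T,Ob)=Q_\nu(S,b)$. We may therefore store states with $S=\operatorname{diag}(a_i)$ and $b_i\ge0$. We call the index $i$ a *node*, with *value* $a_i$ and *weight* $w_i=b_i^2$. A node is *active* if $w_i>0$ and *idle* otherwise. Active nodes are stored individually. Idle nodes are stored in *groups*, each given by a value and a multiplicity. The *size* of a state is the number of active nodes plus the number of groups.

If $K\ge1$ and the spectra of $S$ and $S'$ lie in $[1/K,K]$, then
$$d_{TV}\big(X(S,b),X(S',b')\big)\le 2K\big(\sqrt{mn}\,\|S-S'\|+\|b-b'\|\big).\tag{1}$$
This is trivial if $K\|S-S'\|>1/2$. Otherwise the relative entropy is at most $\frac12(mnK^2\|S-S'\|^2+K\|b-b'\|^2)$, and Pinsker's inequality applies.

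## Sampling eigenvalues of the general Wishart

**Theorem 1.** *Let $W=GG^T$, where $G$ is $m\times n$ with independent entries $G_{ij}\sim N(0,\sigma_i^2)$. There is a randomized algorithm which, given $n$, $\sigma_1,\dots,\sigma_m$ and $\varepsilon$, returns the nonzero entries of an $m\times n$ bidiagonal matrix $H$ such that the vectors of ordered eigenvalues satisfy*
$$d_{TV}\big(\operatorname{spec}(HH^T),\operatorname{spec}(W)\big)\le\varepsilon .$$
*Its cost is as follows.*

1. *If $\sigma_i=1$ for all but $k$ indices, where $0\le k\le m$, the number of operations is at most*
$$\big(m+\ell\min\{k+1,\sqrt n\}\big)\,L^{O(1)}.$$
2. *Suppose it is also given $\theta\in(0,1)$ and an index $r\le m$ with $(1-\theta)r\ge n$. Let*
$$k_*=\#\Big\{i:\ \sigma_i^2>\sigma_r^2\Big(1+\sqrt{(1-\theta)r/n}\Big)\Big\}.$$
*Then the number of operations is at most*
$$\big(m+n\min\{k_*+1,\sqrt n\}\big)\,(L/\theta)^{O(1)}.$$

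By (F2), the same bounds cover computing all eigenvalues of $HH^T$ to within $e^{-L}\|H\|^2$.

To interpret part 2, take $\sigma_m=1$ and $r=m$. As $\theta\to0$, the cutoff tends to $1+\sqrt{m/n}$, the threshold above which a spike produces an outlier (Baik, Ben Arous, and Péché 2005; Baik and Silverstein 2006). For fixed $\theta$ and $k_*\le L^{O(1)}$ the cost is $mL^{O(1)}$, which is the cost of reading the input up to logarithms.

The proof occupies this section and the next four. Rescale so that $\sigma_m=1$ in part 1 and $\sigma_r=1$ in part 2, and undo the scaling on $H$ at the end. Let $K$ be the power of two in $[\kappa,2\kappa)$. All values will stay in $[1/K,K]$. Set $\eta=2^{-\lceil CL\rceil}$, where $C$ is a large absolute constant. Then $1/K$, $1$ and $K$ are multiples of $\eta$.

After $j$ steps, the algorithm has recorded $H_{ii}=\beta_i$ and $H_{i,i+1}=\alpha_i$ for $i\le j$. It holds a state of dimension $m-j$ with $\nu=n-j$ columns. The initial state is $(\operatorname{diag}(\sigma_i^2),0)$.

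For the analysis only, complete the recorded rows to an $m\times n$ matrix $M$ by placing $[\,0\ \ X\,]$ beneath them, where $X$ is an exact draw from the current state. Initially $M$ has the law of $G$, and finally $M=H$. The *error* of an action is the total variation distance by which it changes the law of the singular values of $M$, conditionally on the past. It suffices to show that the expected errors sum to at most $\varepsilon$. The matrix $M^TM$ depends on $X$ only through $X^TX$. Hence replacing $(S,b)$ by $(S',b')$ has error at most $d_{TV}(Q_\nu(S,b),Q_\nu(S',b'))$.

One *step* consists of four actions.

1. Draw the first column $x$ of $X$. At an active node, $x_i\sim N(b_i,a_i)$. In a group of value $a$ and multiplicity $\mu$, rotate so that $x$ has one nonzero coordinate, draw it as $\sqrt a\,\chi_\mu$, and detach that node from the group. Record $\beta=\|x\|$ and put $u=x/\beta$. If $\nu=1$, stop.
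2. Round the values on the support of $u$ to the nearest multiples of $\eta$. Rotate among equal values so that the values on the support become distinct. Set to zero the coordinates with $|u_i|<\eta$, and renormalize $u$. Nodes that leave the support become idle.
3. Put $c=u^TSu$ and record a draw $\alpha\sim\sqrt c\,\chi_{\nu-1}$. If the dimension is 1, stop.
4. Replace the nodes in the support of $u$ by one node for each zero $t$ of
$$g(t)=\sum_i\frac{a_iu_i^2}{a_i-t}.$$
This node has value $t$ and weight $\alpha^2\big/\sum_i a_i^2u_i^2(a_i-t)^{-2}$. Both sums run over the support of $u$. The zeros are computed to within $\eta^4/(4K^2)$.

**Lemma 2.** *A step applied to a state of size $N$ costs $NL^{O(1)}$ operations and has expected error at most $(2mnK)^{O(1)}\eta$. The new state has size at most $2N$, has at most $N$ active nodes, and satisfies $\mathbb E\|b\|\le2\sqrt{Kn}$. For each multiple $\tau$ of $\eta$, neither the number of nodes with value above $\tau$ nor the number with value below $\tau$ increases.*

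*Proof.* After action 1, the block is $[\,\beta u\ \ Y\,]$, where $Y$ has $\nu-1$ independent $N(0,S)$ columns and is independent of $x$. Rotations inside eigenspaces of $S$ preserve this description.

In action 2, rounding changes $S$ by at most $\eta$. Truncation replaces $u$ by $Ou$ for a rotation $O$ with $\|O-I\|\le2\sqrt m\,\eta$. The matrices $[\,\beta u\ \ Y\,]$ and $[\,\beta Ou\ \ OY\,]$ have the same Gram matrix, and $\|OSO^T-S\|\le4K\sqrt m\,\eta$. Thus (1), applied to $Y$, gives the required error bound for action 2.

Now let $S$ and $u$ denote the rounded quantities, and put $y^T=u^TY$. Gaussian regression gives
$$Y=c^{-1}Su\,y^T+Y',$$
where $Y'$ is independent of $y$. Its columns are independent, lie in $u^\perp$, and have covariance $S'=S-c^{-1}Suu^TS$. Choose an orthogonal $V$, depending on $y$, with $y^TV=\alpha e_1^T$. Then $\alpha\sim\sqrt c\,\chi_{\nu-1}$, and given $y$ the matrix $Y'V$ has the law of $Y'$. In the decomposition $\mathbb Ru\oplus u^\perp$, the block becomes
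$$\begin{bmatrix}\beta&\alpha e_1^T\\0&X(S',b')\end{bmatrix},\qquad b'=\alpha(c^{-1}Su-u).$$
The right rotation fixes the first column of the block, so the recorded rows are unaffected. This reduction therefore has no error. Since $\|Su\|^2\le Kc$, we also have $\|b'\|\le\alpha\sqrt{K/c}$, whose mean is at most $\sqrt{Kn}$.

The function $g$ has exactly one zero between any two consecutive poles. For such a zero $t$, define $z_i=a_iu_i/(a_i-t)$ on the support of $u$ and $z_i=0$ elsewhere. Then
$$u^Tz=0,\qquad u^TSz=c,\qquad S'z=tz,\qquad b'^Tz=\alpha .$$
So action 4 with exact zeros would produce $(S',b')$ in diagonal form.

Let $a_i$ be the pole nearest to $t$. All other poles are at distance at least $\eta/2$ from $t$. The equation $g(t)=0$ then gives $\eta^2/(K|a_i-t|)\le2K/\eta$, that is,
$$|a_i-t|\ge\eta^3/(2K^2).$$
The computed zeros therefore still interlace the poles, and each distance to a pole has relative error at most $\eta/2$. Hence $S'$ is computed to within $\eta$ and $b'$ to within $\eta\|b'\|$. Inequality (1) completes the error bound, and the bound on $\mathbb E\|b\|$ follows.

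The zeros are found by $O(L)$ rounds of simultaneous bisection, each using (F1). The weights need one more use of (F1). The size bounds are immediate, and the last claim follows from interlacing and the monotonicity of rounding. ∎

If $k+1\le\sqrt n$, this already proves part 1. Store the unspiked nodes as one group. Each step detaches at most one node from it and removes one node outside it, so the size never exceeds $k+1$. For larger $k$ we must make the state smaller.

## Compressing the state

Fix an even integer $d\ge4$. Given $d$ nodes with values $a_1<\dots<a_d$, let $P(z)=\prod_{i=1}^d(z-a_i)$. We use two *moves*.

The *weight move* applies to $d$ active nodes. Put $w_i(t)=w_i+t/P'(a_i)$, and increase $t$ from zero until a weight vanishes. This must happen because the signs of $P'(a_i)$ alternate. By Lagrange interpolation, $\sum_i a_i^q/P'(a_i)=0$ for $0\le q\le d-2$. Therefore
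$$\sum_i w_i(t)\,a_i^q\ \text{ is constant for }0\le q\le d-2.\tag{2}$$

The *value move* applies to $d$ idle nodes. On each interval $(a_{2j-1},a_{2j})$, the polynomial $P$ is negative and has one critical point $c_j$. Put $t_*=\min_j|P(c_j)|$. For $0\le t\le t_*$, the polynomial $P+t$ has two zeros in each $[a_{2j-1},a_{2j}]$. They move monotonically toward each other, and at $t_*$ one pair meets. Call the zeros $a_i(t)$, and replace each $a_i$ by $a_i(t_*)$. By Newton's identities,
$$\sum_i a_i(t)^q\ \text{ is constant for }0\le q\le d-1.\tag{3}$$

The weight move is computed exactly. The value move can be computed to within $\eta$ in $(dL)^{O(1)}$ operations, keeping the values in $[a_1,a_d]$ and making two of them exactly equal.

To do so, locate each $c_j$ to within $\omega$ by bisection in its interval, obtaining $\tilde c_j$. Then $\tilde t=\min_j|P(\tilde c_j)|$ satisfies $0\le t_*-\tilde t\le dK^d\omega$. Between $a_i(\tilde t)$ and $a_i(t_*)$ we have $|P+t_*|\le t_*-\tilde t$. Every point of that interval is thus within $(t_*-\tilde t)^{1/d}$ of one of the $d$ zeros of $P+t_*$, so
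$$|a_i(\tilde t)-a_i(t_*)|\le2d(dK^d\omega)^{1/d}.$$
Choose $\omega$ so that this is at most $\eta/6$. Find the $a_i(\tilde t)$ to within $\eta/6$ by bisection on the two sides of each $\tilde c_j$. The closest two computed values differ by at most $2\eta/3$, and we move one onto the other.

Now partition $[1/K,K]$ into intervals, called *bins*. To *compress* a state, do the following in each occupied bin.

1. While there are at least $d$ active nodes, take $d$ of them. If two have the same value, rotate so that one becomes idle. Otherwise apply the weight move.
2. Split each group, by the binary expansion of its multiplicity, into groups whose multiplicities are powers of two.
3. For $h=0,1,\dots$, while there are at least $d$ groups of multiplicity $2^h$, take $d$ of them. If their values are distinct, apply the same value move to all $2^h$ copies. In either case, unite two groups of equal value into one of multiplicity $2^{h+1}$.

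Each repetition in item 1 removes an active node, and each repetition in item 3 removes a group. Compressing a state of size $N$ therefore costs $N(dL)^{O(1)}$ operations, once its entries are sorted into bins. Afterwards each bin contributes at most $d(2+\log_2m)$ to the size. No node leaves its bin, the number of active nodes does not increase, and $\|b\|$ is unchanged.

For the error analysis, we regard a move on $2^h$ copies as $2^h$ successive exact moves, followed by a perturbation of $S$ of norm at most $\eta$. A compression then consists of at most $2m^2$ exact moves and $m$ such perturbations. The next two sections bound the error of an exact move.

## Narrow bins

**Lemma 3.** *Let $\delta=1/(4\sqrt n)$. If the $d$ values in a move lie in an interval $[s,(1+\delta)s]$, then the move changes $Q_\nu$ by at most $4e^{-d/2}$ in total variation.*

*Proof.* On the $d$ moved coordinates, write the two states as $(s(I+E),b_0)$ and $(s(I+E'),b_0')$, where $\|E\|,\|E'\|\le\delta$. Since $\|b_0\|=\|b_0'\|$, we may rotate the second block so that $b_0'=b_0$. By (2) and (3),
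$$\operatorname{tr}E^q=\operatorname{tr}(E')^q,\qquad b_0^TE^qb_0=b_0^T(E')^qb_0\qquad(0\le q\le d-2).\tag{4}$$

Fix a measurable function $\varphi$ with values in $[0,1]$. Write the $d$ moved rows of $X$ as $b_0e_1^T+\sqrt s\,Z$, and let $\psi(Z)$ be the average of $\varphi(X^TX)$ over the other rows. Then $\psi(OZ)=\psi(Z)$ for every orthogonal $O$ fixing $b_0$.

Work in $L^2$ of the standard Gaussian measure on $d\times\nu$ matrices. Let $\Lambda_E$ be the density of $\nu$ independent $N(0,I+E)$ columns with respect to this measure. Then
$$\mathbb E\varphi(X^TX)=\langle\psi,\Lambda_E\rangle,\qquad\|\Lambda_E\|_2^2=\det(I-E^2)^{-\nu/2}.$$
The generating function of the Hermite polynomials satisfies
$$\big\langle e^{\operatorname{tr}(T^TZ)-\operatorname{tr}(T^TT)/2},\,\Lambda_E\big\rangle=e^{\operatorname{tr}(T^TET)/2}.$$
Hence $\Lambda_E=\sum_{q\ge0}\Lambda_{E,q}$, where $\Lambda_{E,q}$ is the Hermite component of degree $2q$ and is a homogeneous polynomial of degree $q$ in $E$. Applying the norm formula to $2E$ gives
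$$\sum_q4^q\|\Lambda_{E,q}\|_2^2=\det(I-4E^2)^{-\nu/2}\le e^{4nd\delta^2}=e^{d/4}.$$
Therefore
$$\Big\|\sum_{q\ge d-1}\Lambda_{E,q}\Big\|_2\le2^{1-d}e^{d/8}\le2e^{-d/2},$$
and the same holds for $E'$. It remains to show that $f_q(E)=\langle\psi,\Lambda_{E,q}\rangle$ takes the same value at $E$ and $E'$ when $q\le d-2$.

The polynomial $f_q$ is invariant under conjugation by orthogonal matrices fixing $b_0$. If $b_0=0$, the claim follows from (F3) and (4). Otherwise take $b_0$ along the first axis and write
$$E=\begin{bmatrix}e&v^T\\v&A\end{bmatrix}.$$
By (F3), $f_q$ is a polynomial in $e$, the traces $\operatorname{tr}A^j$ with $j\le q$, and the numbers $v^TA^jv$ with $j+2\le q$. Put $\Gamma(z)=((I-zE)^{-1})_{11}$. The Schur complement formulas are
$$\Gamma(z)^{-1}=1-ze-z^2v^T(I-zA)^{-1}v,\qquad\det(I-zA)=\Gamma(z)\det(I-zE).$$
The quantities in (4) determine $\Gamma(z)$ and $\det(I-zE)$ through order $z^{d-2}$. By these formulas they determine all the listed arguments of $f_q$. ∎

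## Wide bins

If many idle nodes are present, a move can span a much longer interval. The reason is that divided differences of the gradient of an invariant function equal its mixed derivatives along cycles and paths. Those derivatives are small on average.

**Lemma 4.** *Let $\rho\ge1$ and $R>d$. Suppose that the $d$ values in a move lie in $[1/K,K]$ and are at most $1+\rho$. Suppose also that the state has $R$ further idle nodes with values at least 1. Put*
$$\zeta=\sqrt{\nu+2d}\,\left(\frac{\rho^2(\nu+2d)}{R-d}\right)^{(d-1)/2}.$$
*Then the move changes $Q_\nu$ by at most $2dK^2(1+\|b\|)\,\zeta$ in total variation.*

*Proof.* Fix a measurable $\varphi$ with values in $[0,1]$, and let $F(S,b)=\mathbb E\varphi(X^TX)$. This function is real analytic and orthogonally invariant. At diagonal $S$ it is even in each $b_i$, so it equals a function $f(a,w)$ that is analytic also where weights vanish. By invariance, $F(S,b)$ is $f$ evaluated at the eigenvalues of $S$ and the squared coordinates of $b$ in an eigenbasis.

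By continuity, we may increase the unmoved values slightly so that all values are distinct. They then remain distinct at all but finitely many times during the move. Fix a time before the end of the move at which they are distinct. For every node $v$, put $D_v=\partial f/\partial a_v$ in the case of a value move, and $D_v=\partial f/\partial w_v$ in the case of a weight move. We will show that on the moved nodes, $D_i$ is close to a polynomial in $a_i$ of degree at most $d-2$.

*Divided differences.* Let $p=d-1$, and let $i=j_0$ be a moved node. Let $J=(j_1,\dots,j_p)$ be an ordered list of distinct nodes among the $R$ given ones. Put
$$\Pi(z)=\prod_{l=0}^p(z-a_{j_l}),\qquad D[i,J]=\sum_{l=0}^p\frac{D_{j_l}}{\Pi'(a_{j_l})}.$$
For $0\le l<p$, add a variable $t_l$ to the two entries of $S$ joining $j_l$ and $j_{l+1}$. A last variable $t_p$ is placed according to the type of move. We compute with power series modulo the ideal $(t_0^2,\dots,t_p^2)$, and write $T=t_0\cdots t_p$.

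For a value move, add $t_p$ to the two entries joining $j_p$ and $j_0$, closing a cycle. The vector $b$ vanishes on the cycle, so no weight changes. The characteristic polynomial of this block is congruent to $\Pi(z)-2T$. Its simple zeros therefore shift by $2T/\Pi'(a_{j_l})$. At $t=0$ we obtain
$$\partial_{t_0}\cdots\partial_{t_p}F=2D[i,J].\tag{5}$$

For a weight move, add $t_p$ to $b_{j_p}$ instead. Modulo the ideal, the eigenvalues are unchanged and $b^T(z-S)^{-1}b$ increases by $2b_iT/\Pi(z)$. Its residues are the weights, so these shift by $2b_iT/\Pi'(a_{j_l})$. At $t=0$ we obtain
$$\partial_{t_0}\cdots\partial_{t_p}F=2b_iD[i,J].\tag{6}$$

*Gaussian derivatives.* Write $X=be_1^T+S^{1/2}Z$ with $Z$ standard Gaussian, and set
$$Z_v(c,c')=Z_{vc}Z_{vc'}-\mathbf 1_{c=c'}.$$
On the density of $X$, differentiation in the symmetric pair of entries joining $v$ and $v'$ acts as $\sum_{c=1}^\nu\partial_{X_{vc}}\partial_{X_{v'c}}$. Differentiation in $b_v$ acts as $-\partial_{X_{v1}}$. The left side of (5) is therefore
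$$\frac{\mathbb E[\varphi\,h_J]}{a_i\prod_{l=1}^pa_{j_l}},\qquad h_J=\sum_{c_0,\dots,c_p}Z_i(c_p,c_0)\prod_{l=1}^pZ_{j_l}(c_{l-1},c_l).\tag{7}$$
With $c_p=1$ held fixed, the left side of (6) is
$$\frac{\mathbb E[\varphi\,h_J]}{\sqrt{a_i}\prod_{l=1}^pa_{j_l}},\qquad h_J=\sum_{c_0,\dots,c_{p-1}}Z_{ic_0}\prod_{l=1}^pZ_{j_l}(c_{l-1},c_l).\tag{8}$$

We claim that in both cases
$$\mathbb Eh_Jh_{J'}\ge0,\qquad\sum_{J'}\mathbb Eh_Jh_{J'}\le2\,\nu(\nu+2)\cdots(\nu+2p).\tag{9}$$
The rows of $Z$ are independent and each factor is centered. So the expectation vanishes unless $J'$ is a reordering of $J$. Also,
$$\mathbb E\,Z_v(c,c')Z_v(e,e')=\mathbf 1_{c=e}\mathbf 1_{c'=e'}+\mathbf 1_{c=e'}\mathbf 1_{c'=e}.$$
Regard $c_0,\dots,c_p$ as labels on $p+1$ edges, where in (8) the last edge has one loose end. Then $\mathbb Eh_Jh_{J'}$ is a sum of nonnegative terms, one for each way of identifying the edge ends of $J'$ with those of $J$ at every node. In (8) we also identify the two loose ends.

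Under such an identification, the edges of $J'$ form a perfect matching $\pi$ of the $2p+2$ edge ends of $J$. Let $\lambda(\pi)$ be the number of loops formed by $\pi$ together with the edges of $J$. Labels must be constant on each loop, so summing over the labels gives at most $\nu^{\lambda(\pi)}$. Following $\pi$ from node $i$ recovers $J'$ and the identification, up to a choice of direction in (7). Each $\pi$ thus occurs at most twice. Finally, Wick's formula gives
$$\sum_\pi\nu^{\lambda(\pi)}=\mathbb E(\chi_\nu^2)^{p+1}=\nu(\nu+2)\cdots(\nu+2p),$$
which proves (9).

*Averaging.* Let $\gamma_J=\prod_{l=1}^p(a_i/a_{j_l}-1)$. Since $0<a_i/a_{j_l}\le1+\rho$ and $\rho\ge1$, we have $|\gamma_J|\le\rho^p$. There are at least $(R-d)^p$ lists $J$. Writing $\operatorname{av}_J$ for the uniform average over them, (9) gives
$$\mathbb E\big(\operatorname{av}_J\gamma_Jh_J\big)^2\le\frac{2\rho^{2p}(\nu+2p)^{p+1}}{(R-d)^p}\le2\zeta^2.\tag{10}$$

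Let $U_J$ be the polynomial of degree at most $p-1=d-2$ with $U_J(a_v)=D_v$ for $v\in J$. Newton's interpolation formula reads
$$D_i-U_J(a_i)=D[i,J]\prod_{l=1}^p(a_i-a_{j_l}).$$
The polynomial $U=\operatorname{av}_JU_J$ does not depend on $i$. Average the formula over $J$, substitute (5)–(8), and apply Cauchy–Schwarz with (10). For every moved node $i$, this yields
$$|D_i-U(a_i)|\le\begin{cases}K\zeta&\text{for a value move},\\ \sqrt{K/w_i}\;\zeta&\text{for a weight move}.\end{cases}$$

*Integration along the move.* In a value move, $dF/dt=\sum_iD_i\dot a_i$, and $\sum_iU(a_i)\dot a_i=0$ by (3). Each $a_i(t)$ is monotone and travels at most $K$. So $F$ changes by at most $dK^2\zeta$.

In a weight move, $dF/dt=\sum_iD_i\dot w_i$, and $\sum_iU(a_i)\dot w_i=0$ by (2). Each $w_i(t)$ is monotone with values in $[0,\|b\|^2]$, so $\int|\dot w_i|w_i^{-1/2}\,dt\le2\|b\|$. So $F$ changes by at most $2d\sqrt K\,\|b\|\zeta$. Taking the supremum over $\varphi$ proves the lemma. ∎

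## Error and running time

The full algorithm performs $\ell$ steps and compresses the state before each one.

**Part 1.** The case $k+1\le\sqrt n$ was settled after Lemma 2. Otherwise take $d=2\lceil CL\rceil$. Use as bins the intervals
$$\big[K^{-1}(1+\delta)^j,\ K^{-1}(1+\delta)^{j+1}\big),\qquad j\ge0,$$
intersected with $[1/K,K]$, where $\delta=1/(4\sqrt n)$. There are at most $1+16\sqrt n\log K$ of them, and the bin of a value is found by binary search.

Every compressed state has size at most $\sqrt n\,L^{O(1)}$. The first compression costs $(m+\sqrt n)L^{O(1)}$, including the construction of the bins. Each step and each later compression costs $\sqrt n\,L^{O(1)}$. By (1) and Lemmas 2 and 3, the expected errors sum to at most
$$(2mnK)^{O(1)}\big(\eta+e^{-d/2}\big).$$
The exponent does not depend on $C$, so this is at most $\varepsilon$ when $C$ is large.

**Part 2.** Here $\ell=n$. Take
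$$d=2\lceil CL/\theta\rceil,\qquad N_*=\big\lceil d(2+\log_2m)(3+16\sqrt n\log K)\big\rceil .$$
If $N_*+4d>\theta n/4$, then $\sqrt n\le(L/\theta)^{O(1)}$, and part 1 gives the result. We may therefore assume
$$N_*+4d\le\theta n/4.\tag{11}$$
In particular $d\le n$ and $\eta\le\theta/4$. We can then choose a multiple $\rho$ of $\eta$ with
$$1\le\sqrt{(1-\theta)r/n}\le\rho\le\sqrt{(1-\theta/2)r/n}.$$
Use the two wide bins $[1/K,1)$ and $[1,\min(K,1+\rho)]$, together with the parts of the narrow bins that lie above $1+\rho$.

Every compressed state has size at most $N_*$. So at most $N_*$ nodes are active at any time during a compression. By Lemma 2, and because compression keeps nodes in their bins, at most $k_*$ nodes ever have values above $1+\rho$. Hence at most $k_*+2$ bins are occupied, and compressed states have size at most $\min\{k_*+1,\sqrt n\}(L/\theta)^{O(1)}$. This gives the stated cost.

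It remains to check Lemma 4 for moves in the wide bins. For the same two reasons, at least $r-j$ nodes have values at least 1 after $j$ steps. Discarding the active nodes and the moved nodes, we may take $R=r-j-N_*-d$ and $\nu=n-j$. We claim that
$$\rho^2(n-j+2d)\le(1-\theta/4)(r-j-N_*-2d).\tag{12}$$
Since $\rho\ge1$, it is enough to check $j=0$. The left side is then at most $(1-\theta/2)r+2dr/n$. The right side is at least $(1-\theta/4)r-N_*-2d$. So (12) follows from (11) and $r\ge n$.

Thus $R>d$ and $\zeta\le\sqrt{3n}\,e^{-\theta(d-1)/8}$. Using $\mathbb E\|b\|\le2\sqrt{Kn}$ and $d\le n$, the expected errors sum to at most
$$(2mnK)^{O(1)}\big(\eta+e^{-d/2}+e^{-\theta(d-1)/8}\big).$$
This is at most $\varepsilon$ when $C$ is large, and the proof of Theorem 1 is complete. ∎

## Discussion

When $m$ and $n$ are comparable, and $\kappa$ and $1/\varepsilon$ are polynomial in $n$, Theorem 1 samples the whole spectrum in $n^{3/2}\log^{O(1)}n$ operations. It makes no assumption on the shape of the population spectrum. Part 2 addresses the setting of many variables and few observations that motivates (Brooks 2024). For example, if $m\ge2\kappa^2n$, then $r=m$ and $\theta=1/2$ give $k_*=0$, so the cost is nearly linear even when all the variances are distinct.

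The band model retains two advantages: it is exact, and its entries are independent and smooth in the $\sigma_i$. Our sampler branches on its input, so the reparametrized gradients of (Brooks 2024) do not carry over directly. Our bounds count operations on real numbers, as do the earlier bounds quoted above. We have not implemented the method or analyzed it in floating point.

The exponent $3/2$ comes from using about $\sqrt n$ narrow bins at every step. We do not know whether nearly linear time is possible for every covariance.
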